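\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\jw}{\jmath\omega}
\newcommand{\av}[1]{\langle #1\rangle_T}

\title{Least-Squares Identification of Hawkes Networks with a Prescribed Basis:\\ Necessary and Sufficient Conditions and Non-Gaussian Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expanding the impulse response of a Hawkes process in a prescribed basis gives a least-squares estimator in closed form. Rong and Nair proved that it converges and is asymptotically normal, even if the basis is misspecified. They assume a single node and bounded nonnegative kernels with finite first moments. We determine exactly when these conclusions hold. The data may come from any stationary subcritical Hawkes network, and the basis may change sign and be unbounded above. The estimator converges if and only if the basis is integrable against the covariance density. It obeys a root-$T$ central limit theorem about the minimizer of the expected contrast if and only if the basis is square integrable against that density. We also determine when the centre can be replaced by the pseudo-true parameter. For Laguerre and Erlang bases, no condition on the true kernel is needed beyond subcriticality. When the criterion fails, we characterize the limit laws for square-integrable true kernels and obtain stable limits at slower rates.
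\end{abstract}

\noindent\textbf{Keywords:} System identification, Hawkes processes, misspecification, Poisson cluster processes, stable laws.

\section{Introduction}

Spike trains, earthquake catalogues and trading records consist of event times, and in each of them past events raise the rate of future ones. The Hawkes process \cite{Hawk71} describes this feedback by a linear causal filter. Identifying it means estimating a background rate and an impulse response from one record of length $T$.

Maximum likelihood \cite{Ogat78} requires iterative optimization. If the impulse response is instead expanded in a prescribed basis \cite{Ogat82} and fitted with the continuous-time least-squares (LS) contrast \cite{Reyn10,Hans15}, the estimator solves a linear system. The true response seldom lies in the span of the basis, so the theory has to allow misspecification.

Rong and Nair \cite{RN} gave such a theory. They proved almost sure convergence to a pseudo-true parameter, and central limit theorems (CLTs) under correct specification and under misspecification. Their process has one node, and both its impulse response and the basis are nonnegative and bounded, with finite first moments. They leave networks, sign-changing bases and heavier tails open, and they leave positive definiteness of the misspecified covariance to be checked case by case. Their hypotheses exclude, for example, the fractional Hawkes process \cite{Chen21}, whose kernel is unbounded at the origin and has infinite mean.

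Three questions remain. (1) For exactly which processes and bases does the LS estimator converge? (2) Exactly when is it asymptotically normal at rate $\sqrt T$? (3) What happens when it is not?

The later results known to us give sufficient conditions, for correctly specified models. Davis and Kresin \cite{DK} treat LS and other estimating equations for possibly nonlinear networks with bounded, compactly supported kernels. Poignard and Potiron \cite{PP} study a discretized regression with sums of exponentials. Tang et al.\ \cite{Tang} prove asymptotic normality of the Whittle estimator when the kernels have a moment of order above $1/2$. Their CLT for centred spectral averages needs only subcriticality. It is confined to a bounded frequency band, however, and so does not reach the singularities that decide question (2).

We answer the first two questions for every stationary subcritical network, and the third for square-integrable true kernels. For one node the answers are as follows. Let $q$ be the vector of basis functions, and let $K$ be the covariance density of the process with its atom removed.
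\begin{itemize}
\item The estimator converges if and only if $\int|q|K<\infty$ (Theorem \ref{thm:conv}).
\item It is asymptotically normal at rate $\sqrt T$ about the minimizer of the expected contrast if and only if $\int|q|^2K<\infty$. Otherwise the scaled error diverges for every bounded centring. The limit is nondegenerate whenever the pseudo-true filter is stable (Theorem \ref{thm:clt}).
\item The centre is compared with the pseudo-true parameter in Theorem \ref{thm:centre}, which contains both CLTs of \cite{RN}. If the true kernel $\phi_0$ lies in the span of $q$, the CLT at the true parameter holds if and only if $\int|q|^2\phi_0<\infty$ and $\int_t^\infty\phi_0=o(t^{-1/2})$ (Corollary \ref{cor:correct}).
\item On scales larger than $T^{-1/2}$, the error has the same limit laws as an explicit compound Poisson vector (Theorem \ref{thm:stable}). For a singularity $t^{-\beta}$, the limit changes from Gaussian to stable at $\beta=1/3$ (Corollary \ref{cor:power}).
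\end{itemize}

The proofs replace the martingale expansion of \cite{RN} by the cluster representation \cite{HO74}. Several tools are borrowed. Gaussian limits for pair counts of Poisson cluster processes go back to Heinrich \cite{Hein88}. The splitting into single and double Poisson integrals is standard for U-statistics \cite{RS13}, and decomposing a tree along marked ancestral lines is the many-to-few method \cite{HR17}; see also \cite{Jova15}. Basrak et al.\ \cite{BWZ} obtained stable limits for cluster sums with heavy-tailed marks. The step that makes our conditions exact is a two-sided inequality for sums over pairs of events in a cluster (Lemma \ref{lem:pair}).

Sections \ref{sec:pre} and \ref{sec:mod} give the notation, the model and the key lemmas. Section \ref{sec:id} defines the estimator, Section \ref{sec:conv} treats its convergence, and Section \ref{sec:clt} treats its limit laws. Section \ref{sec:ex} works out examples and Section \ref{sec:con} concludes. The new lemmas are proved in the appendices.

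\section{Preliminaries}\label{sec:pre}

A network with $d$ nodes is a vector $N=[N^1,\dots,N^d]^\top$ of counting measures on $\R$. An event $x=(t_x,i_x)$ has a time and a node, and $x+s=(t_x+s,i_x)$. The observation window is $W_T=(0,T]\times\{1,\dots,d\}$.

A \emph{causal} function is a finite-valued Borel function that vanishes on $(-\infty,0]$. We write $\star$ for convolution, $\bar g(s)=\int e^{-st}g(t)dt$ for the Laplace transform, and $\av f=T^{-1}\int_0^Tf(t)dt$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, or the cardinality of a set. The first coordinate vector is $e_1$, and ${}^{\mathsf H}$ is the conjugate transpose. We use $\lesssim$ for inequality up to a constant and $\Rightarrow$ for convergence in law. Finally, $\cE(x)=e^{\jmath x}-1-\jmath x$, so that $|\cE(x)|\le\min(2|x|,x^2/2)$.

We use four standard facts.
\begin{enumerate}
\item[(F1)] \cite[Chapters 3 and 12]{LP}. Let $\eta$ be a Poisson process with $\sigma$-finite intensity $\rho$, and let $f\in L^1(\rho)$ and $h\in L^1(\rho^2)$. Put $I_1(f)=\int f\,d(\eta-\rho)$. Let $I_2(h)$ be the integral of $h$ against $(\eta-\rho)^{\otimes2}$, omitting the terms that pair a point of $\eta$ with itself. Both have mean zero, and $\E e^{\jmath I_1(f)}=\exp\int\cE(f)d\rho$. If $f$ and $h$ are also square integrable, then $I_1(f)$ and $I_2(h)$ are uncorrelated, with variances $\|f\|_2^2$ and $2\|h^{\rm s}\|_2^2\le2\|h\|_2^2$. Here $h^{\rm s}$ is the symmetrization of $h$.
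\item[(F2)] \cite[Theorem 6.4.2]{BD}. If $(X_k)$ is strictly stationary, $m$-dependent, centred and square integrable, then $n^{-1/2}\sum_{k\le n}X_k$ converges in law to a centred Gaussian whose variance is the limit of the variances.
\item[(F3)] Esseen's inequality \cite[Chapter 1]{Petr}: $\sup_a\Pr[|X-a|\le r]\lesssim r\int_{-1/r}^{1/r}|\E e^{\jmath\xi X}|d\xi$, with an absolute constant.
\item[(F4)] The Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS}. If $f\in L^1$ is real and causal and $\bar f(s)\ne1$ for $\operatorname{Re}s\ge0$, then $(1-\bar f)^{-1}=1+\bar r$ for a real causal $r\in L^1$.
\end{enumerate}

\section{Hawkes Modelling}\label{sec:mod}

\subsection{The Intensity and its Clusters}

\noindent\textbf{A1. Subcriticality.} $N$ is the stationary, finite-rate Hawkes process with intensity
\[
\lambda(t)=c_0+\int_{(-\infty,t)}\Phi(t-u)\,dN_u .
\]
Here $c_0\in(0,\infty)^d$, the $d\times d$ kernel $\Phi$ is causal, nonnegative and integrable, and $\Gamma=\int\Phi$ has spectral radius below $1$.
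\medskip

Put $\Lambda=(I-\Gamma)^{-1}c_0$, $D=\diag\Lambda$, $\nu(dt)=dN_t-\Lambda dt$ and $\Psi=\sum_{n\ge1}\Phi^{\star n}$, and define
\begin{equation}\label{eq:K}
K(u)=\Psi(u)D+D\Psi(-u)^\top+\int\Psi(u+s)D\Psi(s)^\top ds .
\end{equation}
The matrix $K$ is entrywise nonnegative and integrable, and $K(-u)=K(u)^\top$.

A \emph{cluster} $\gamma$ is a family tree of events with its root at time $0$. Independently, each event $y$ has children at node $i$ according to a Poisson process of rate $\Phi_{ii_y}(\cdot-t_y)$. Let $\Pi_j$ be the law of a cluster rooted at node $j$, and let $\Pi=\sum_jc_{0,j}\Pi_j$. The next lemma collects known results \cite{Hawk71,HO74,BM16}. Part (b) follows from \cite[Lemma 1]{Hans15}.

\begin{lem}[Clusters and second-order statistics]\label{lem:known}
Assume A1.
\begin{enumerate}
\item[(a)] $N$ is the union of the shifted clusters $\gamma+s$, where $(s,\gamma)$ runs over a Poisson process $\eta$ with intensity $\rho=ds\,\Pi(d\gamma)$. It is ergodic with rate $\Lambda$.
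\item[(b)] $\int|\gamma|^nd\Pi<\infty$ for every $n$.
\item[(c)] The covariance density of $N$ is $D\delta+K$, and for $f_{ij}\ge0$,
\begin{equation}\label{eq:pairs}
\int\sum_{x\ne y\in\gamma}f_{i_xi_y}(t_x-t_y)\,d\Pi=\sum_{i,j}\int f_{ij}K_{ij}.
\end{equation}
If the sum is restricted to pairs in which $y$ is the parent of $x$, then $K_{ij}$ is replaced by $\Phi_{ij}\Lambda_j$.
\item[(d)] The Bartlett spectrum $\bar C(\omega)=D+\bar K(\jw)$ equals $(I-\bar\Phi(\jw))^{-1}D(I-\bar\Phi(\jw))^{-\mathsf H}$. It is bounded and positive definite. Hence, for $f\in L^1\cap L^2$,
\begin{equation}\label{eq:var}
\E\Big|\int f\,d\nu\Big|^2\lesssim\|f\|_2^2 .
\end{equation}
\item[(e)] $K(u)=\Phi(u)D+\Phi\star K(u)$ for a.e.\ $u>0$.
\end{enumerate}
\end{lem}

\subsection{Key Lemmas}

A function of two events is \emph{shift invariant} if it has the form $F(x,y)=F_{i_xi_y}(t_x-t_y)$. We identify it with the matrix function $F(u)$, and we put $F[\gamma]=\sum_{x,y\in\gamma}F(x,y)$.

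\begin{lem}[Pair inequality]\label{lem:pair}
Assume A1. There is $C_0<\infty$, depending only on $\Gamma$ and $c_0$, such that every shift-invariant $F\ge0$ with $F(x,x)=0$ satisfies
\[
\sum_{i,j}\int F_{ij}^2K_{ij}\ \le\ \int F[\gamma]^2d\Pi\ \le\ C_0\sum_{i,j}\int F_{ij}^2K_{ij}.
\]
\end{lem}

The middle term involves quadruples of events, yet the covariance density alone controls it. A direct Cauchy--Schwarz bound would not give this. It introduces the factor $|\gamma|^2$, which grows with the number of generations between $x$ and $y$.

For $H$ vanishing outside $W_T^2$, let $Q(H)=\iint H(x,y)\nu(dx)\nu(dy)$, with the diagonal included. Define
\[
H^{(1)}(s,\gamma)=\sum_{x,y\in\gamma}H(x+s,y+s),\qquad
H^{(2)}(s,\gamma,s',\gamma')=\sum_{x\in\gamma,\,y\in\gamma'}H(x+s,y+s').
\]
By Lemma \ref{lem:known}(a), $\nu=\int\sum_{x\in\gamma}\delta_{x+s}\,d(\eta-\rho)$. Suppose that $|H|^{(1)}$ and $|H|^{(2)}$ are integrable. Separating the pairs that lie in one cluster gives $Q(H)=\int H^{(1)}d\eta+I_2(H^{(2)})$, and therefore
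\begin{equation}\label{eq:chaos}
Q(H)-\E Q(H)=I_1(H^{(1)})+I_2(H^{(2)}),\qquad
\|H^{(2)}\|_2\le\|H\|_2\int|\gamma|^2d\Pi .
\end{equation}
The bound follows from Minkowski's inequality in $(s,s')$. The norm $\|H\|_2$ refers to Lebesgue measure in time and counting measure on the nodes.

\begin{defn}[Admissible family]
Let $H_T$ vanish outside $W_T^2$. The family $(H_T)$ is \emph{admissible with limit $F$} if there are finite-valued shift-invariant $F$ and $F^\sharp$ such that
\begin{enumerate}
\item[(i)] $H_T(x+\tau T,y+\tau T)\to F(x,y)$ for all $x,y$ and all $\tau\in(0,1)$;
\item[(ii)] $|H_T|\le F^\sharp$, each $F^\sharp_{ij}$ is in $L^1\cap L^2$, and $\int F^\sharp[\gamma]^2d\Pi<\infty$.
\end{enumerate}
\end{defn}

Admissible families form a vector space.

\begin{lem}[CLT for quadratic forms]\label{lem:quad}
Assume A1, and let $(H_T)$ be admissible with limit $F$. Then $T^{-1/2}(Q(H_T)-\E Q(H_T))\Rightarrow\cN(0,\sigma^2(F))$, where
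\begin{equation}\label{eq:sigma}
\sigma^2(F)=\int F[\gamma]^2d\Pi+\frac1\pi\int_\R\tr\big\{(\bar F^{\rm s}(\jw)\bar C(\omega))^2\big\}d\omega
\end{equation}
and $F^{\rm s}(u)=\frac12(F(u)+F(-u)^\top)$.
\end{lem}

\section{Least-Squares Identification}\label{sec:id}

\subsection{The Basis and the Estimator}

The LS contrast of a network is a sum over its nodes, so we fit node $1$. The basis is a $P\times d$ matrix function $q$. Its $j$th column $q_j$ filters the events of node $j$.

\medskip
\noindent\textbf{A2. Basis.} The entries of $q$ are causal, belong to $L^1\cap L^2$, and are bounded from below. The rows of $q$ are linearly independent in $L^2$.
\medskip

For nonnegative $q$, membership of $L^1\cap L^2$ is exactly the condition for the stationary regressor to have a finite second moment. The lower bound allows all nonnegative bases and all bounded ones. It is used only to prove necessity.

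Only the events in $W_T$ are observed. The regressor and the contrast for $\theta=[\alpha^\top,c]^\top$ are
\[
\tilde\chi(t)=\int_{(0,t)}q(t-u)dN_u,\qquad
J_T(\theta)=\av{(c+\alpha^\top\tilde\chi)^2}-\frac2T\int_0^T(c+\alpha^\top\tilde\chi)\,dN^1 .
\]
Put $\hat\Lambda=N((0,T])/T$, $\hat\chi_T=\av{\tilde\chi}$ and
\[
R_T=\av{(\tilde\chi-\hat\chi_T)(\tilde\chi-\hat\chi_T)^\top},\qquad
s_T=\frac1T\int_0^T(\tilde\chi-\hat\chi_T)\,dN^1 .
\]
When $R_T$ is invertible, the minimizer $\hat\theta$ of $J_T$ has the closed form used in \cite{RN}:
\begin{equation}\label{eq:ls}
\hat\alpha=R_T^{-1}s_T,\qquad \hat c=\hat\Lambda_1-\hat\chi_T^\top\hat\alpha .
\end{equation}
Otherwise we set $\hat\theta=0$.

\subsection{The Population Parameters}

Let $k(u)=K(u)^\top e_1$. Our criteria are stated in terms of
\begin{equation}\label{eq:m}
m_r=\sum_{j=1}^d\int_0^\infty|q_j(u)|^rK_{1j}(u)\,du,\qquad r=1,2 .
\end{equation}
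Since $K\in L^1$, the condition $m_2<\infty$ implies $m_1<\infty$, and both hold if $q$ is bounded. Define
\[
S(t)=\int_t^\infty q(u)\Lambda\,du,\qquad\mu=S(0),\qquad
R_*=\int qDq^\top+\iint q(u)K(v-u)q(v)^\top du\,dv .
\]
Parseval's theorem gives $R_*=\frac1{2\pi}\int\bar q\bar C\bar q^{\mathsf H}d\omega$, which is positive definite by A2. If $m_1<\infty$, the \emph{pseudo-true parameter} $\theta_*$ and impulse response $\phi_*$ are defined by
\[
s_*=\int qk,\qquad\alpha_*=R_*^{-1}s_*,\qquad c_*=\Lambda_1-\mu^\top\alpha_*,\qquad\phi_*=q^\top\alpha_* .
\]

We also need finite-horizon versions. Write $\tilde\chi=z+\mu-S$, where $z(t)=\int_{(0,t)}q(t-u)\nu(du)$, and put
\begin{gather*}
\mu_T=\mu-\av S,\qquad V_T=\av{(S-\av S)(S-\av S)^\top},\\
R_T^\circ=\av{\E zz^\top}+V_T,\qquad s_T^\circ=\int_0^T(1-u/T)\,q(u)k(u)\,du .
\end{gather*}
For $m_1<\infty$, Lemma \ref{lem:known}(c) gives
\[
\E J_T(\theta)=\alpha^\top R_T^\circ\alpha-2\alpha^\top s_T^\circ+(c+\mu_T^\top\alpha-\Lambda_1)^2-\Lambda_1^2 .
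\]
As $t\to\infty$, we have $S(t)\to0$ and $\E z(t)z(t)^\top\to R_*$. Hence $R_T^\circ\to R_*$, $\mu_T\to\mu$ and $s_T^\circ\to s_*$. For large $T$, the expected contrast therefore has a unique minimizer $\theta_T^\circ$, given by
\[
\alpha_T^\circ=(R_T^\circ)^{-1}s_T^\circ,\qquad c_T^\circ=\Lambda_1-\mu_T^\top\alpha_T^\circ ,
\]
and $\theta_T^\circ\to\theta_*$.

\section{Asymptotic Convergence}\label{sec:conv}

\subsection{Ergodic Averages}

\begin{lem}[Truncated averages]\label{lem:erg}
Under A1 and A2, the following limits hold almost surely.
\begin{enumerate}
\item[(a)] $\hat\Lambda\to\Lambda$, $\hat\chi_T\to\mu$ and $R_T\to R_*$.
\item[(b)] If $g:\R\to\R^d$ is causal and $\sum_j\int|g_j|(1+K_{1j})<\infty$, then
\[
\frac1T\int_0^T\int_{(0,t)}g(t-u)^\top dN_u\,dN^1_t\to\int g^\top(\Lambda_1\Lambda+k).
\]
\end{enumerate}
\end{lem}

\subsection{Main Result I: The Criterion for Convergence}

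\begin{thm}[Strong consistency]\label{thm:conv}
Assume A1 and A2. If $m_1<\infty$, then $\hat\theta\to\theta_*$ almost surely. If $m_1=\infty$, then $|\hat\alpha|\to\infty$ almost surely.
\end{thm}

\begin{proof}
By Lemma \ref{lem:erg}(a), $R_T$ is eventually invertible. If $m_1<\infty$, part (b) applied to the rows of $q$ gives $s_T\to s_*$, and the claim follows from \eqref{eq:ls}.

If $m_1=\infty$, some row $g^\top$ of $q$ has $\sum_j\int|g_j|K_{1j}=\infty$. Its negative part is bounded, so $\int(g\wedge n)^\top k\to+\infty$ as $n\to\infty$, the minimum being entrywise. Apply Lemma \ref{lem:erg}(b) to $g\wedge n\le g$ and let $n\to\infty$. The corresponding entry of $s_T$ tends to $+\infty$. Hence $|\hat\alpha|\ge|s_T|/|R_T|\to\infty$.
\end{proof}

\section{Limit Theorems}\label{sec:clt}

\subsection{The Error as a Quadratic Form}

Let $A_T=\av{zz^\top}$ and $B_T=T^{-1}\int_0^Tz\,d\nu^1$. Take $v,v'\in\R^P$ and $\ell\in\R^d$, and put $g=q^\top v$ and $g'=q^\top v'$. By Fubini's theorem, each statistic below equals $Q(H_T)$, with $H_T$ given on $W_T^2$ as follows:
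\begin{align}
Tv^\top B_T:&\qquad H_T(x,y)=\one_{i_x=1}\,g_{i_y}(t_x-t_y),\label{eq:H1}\\
Tv'^\top A_Tv:&\qquad H_T(x,y)=\int_0^Tg'_{i_x}(t-t_x)\,g_{i_y}(t-t_y)\,dt,\label{eq:H2}\\
T\ell^\top\hat\Lambda:&\qquad H_T(x,y)=\one_{x=y}\,\ell_{i_x}.\label{eq:H3}
\end{align}
The kernel \eqref{eq:H2} has the bounded integrable envelope $u\mapsto\int|g'(s)||g(s+u)|ds$. So by Lemma \ref{lem:known}(b), the families \eqref{eq:H2} and \eqref{eq:H3} are always admissible. By Lemma \ref{lem:pair}, the family \eqref{eq:H1} is admissible if $m_2<\infty$. If only $m_1<\infty$, then \eqref{eq:chaos} still applies to \eqref{eq:H1}. Since $\|H_T\|_2^2\le T\|g\|_2^2$, it gives
\begin{equation}\label{eq:B}
Tv^\top(B_T-s_T^\circ)=I_1(H_T^{(1)})+O_p(\sqrt T).
\end{equation}
Here we used $\E B_T=s_T^\circ$, which follows from \eqref{eq:pairs}.

For $m_1<\infty$, define
\[
\zeta(s)=e_1-\bar\phi_*(s),\qquad M=\begin{bmatrix}R_*^{-1}&0\\-\mu^\top R_*^{-1}&1\end{bmatrix}.
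\]

\begin{lem}[Error expansion]\label{lem:exp}
Assume A1, A2 and $m_1<\infty$. Up to errors $o_p(T^{-1/2})$,
\begin{equation}\label{eq:three}
s_T=B_T,\qquad R_T=R_T^\circ+A_T-\E A_T,\qquad\hat\chi_T=\mu_T+\bar q(0)(\hat\Lambda-\Lambda).
\end{equation}
Moreover $A_T-\E A_T=O_p(T^{-1/2})$, and there are matrices $M_T\to M$ almost surely such that
\begin{equation}\label{eq:exp}
\hat\theta-\theta_T^\circ=M_T\big(U_T+o_p(T^{-1/2})\big),\qquad
U_T=\begin{bmatrix}B_T-s_T^\circ-(A_T-\E A_T)\alpha_*\\ \zeta(0)^\top(\hat\Lambda-\Lambda)\end{bmatrix}.
\end{equation}
\end{lem}

\subsection{Main Result II: The Criterion for Asymptotic Normality}

For $v\in\R^P$, $w\in\R$ and $g=q^\top v$, let
\[
F_{v,w}(u)=e_1g(u)^\top-\int\phi_*(s)g(s+u)^\top ds+w\one_{u=0}\diag\zeta(0).
\]
When $m_2<\infty$, let $\Omega$ be the symmetric matrix of the quadratic form $(v,w)\mapsto\sigma^2(F_{v,w})$ given by \eqref{eq:sigma}. Put $\Sigma=M\Omega M^\top$.

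\begin{thm}[Exact condition for the CLT]\label{thm:clt}
Assume A1 and A2. The model may be misspecified.
\begin{enumerate}
\item[(a)] If $m_2<\infty$, then $\sqrt T(\hat\theta-\theta_T^\circ)\Rightarrow\cN(0,\Sigma)$.
\item[(b)] If $m_2=\infty$, then $\sqrt T|\hat\alpha-\alpha'_T|\to\infty$ in probability for every bounded deterministic family $(\alpha_T')$.
\item[(c)] In case (a), $\Sigma$ is positive definite if $\bar\phi_{*,1}(s)\ne1$ for $\operatorname{Re}s\ge0$. In particular, this holds if $\|\phi_{*,1}\|_1<1$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By \eqref{eq:H1}--\eqref{eq:H3}, we have $T[v^\top,w]U_T=Q(H_T)-\E Q(H_T)$ for an admissible family with limit $F_{v,w}$. Lemma \ref{lem:quad} and the Cram\'er--Wold device give $\sqrt TU_T\Rightarrow\cN(0,\Omega)$. The claim follows from \eqref{eq:exp}.

(b) By Theorem \ref{thm:conv}, we may assume $m_1<\infty$. Choose a coordinate vector $v$ such that $g=q^\top v$ satisfies $\sum_j\int g_j^2K_{1j}=\infty$. Let $F=e_1g^\top$, and let $H_T$ be as in \eqref{eq:H1}. By A2, $F(x,y)\ge-L$ for some $L\ge0$, so
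\[
\sum_{x,y\in\gamma}|F(x,y)|\le F[\gamma]+2L|\gamma|^2 .
\]
The left side is not in $L^2(\Pi)$, by Lemma \ref{lem:pair}, whereas $|\gamma|^2$ is. Hence $\int F[\gamma]^2d\Pi=\infty$.

Put $X_T=T^{-1/2}I_1(H_T^{(1)})$. By (F1),
\[
-\log|\E e^{\jmath\xi X_T}|\ge\int\!\!\int_0^1T\Big(1-\cos\frac{\xi H_T^{(1)}(\tau T,\gamma)}{\sqrt T}\Big)d\tau\,d\Pi .
\]
For fixed $\gamma$ and $\tau\in(0,1)$, we have $H_T^{(1)}(\tau T,\gamma)=F[\gamma]$ for large $T$. The integrand thus tends to $\xi^2F[\gamma]^2/2$. By Fatou's lemma, $\E e^{\jmath\xi X_T}\to0$ for every $\xi\ne0$. By (F3), $|X_T+b_T|\to\infty$ in probability for any constants $b_T$. Finally, \eqref{eq:B} and Lemma \ref{lem:exp} give
\[
v^\top R_T\sqrt T(\hat\alpha-\alpha_T')=X_T+\sqrt T\,v^\top(s_T^\circ-R_T^\circ\alpha_T')+O_p(1).
\]
Since $R_T\to R_*$, this proves (b).

(c) As $M$ is invertible, it suffices to show that $\sigma^2(F_{v,w})=0$ forces $(v,w)=0$. The second integrand in \eqref{eq:sigma} equals $|\bar C^{1/2}\bar F^{\rm s}\bar C^{1/2}|^2$, so $\bar F_{v,w}^{\rm s}$ vanishes. This means that
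\begin{equation}\label{eq:null}
\zeta(-\jw)\bar g(\jw)^\top+\bar g(-\jw)\zeta(\jw)^\top=0\qquad\text{for all }\omega .
\end{equation}
By (F4), $\bar g_1/\zeta_1=\bar f$ for a real causal $f\in L^1$. Dividing the $(1,1)$ entry of \eqref{eq:null} by $|\zeta_1(\jw)|^2$ gives $\bar f(\jw)+\bar f(-\jw)=0$. Hence $f(u)+f(-u)=0$ a.e., and causality gives $f=0$. Thus $g_1=0$ a.e.

The $(1,j)$ entry of \eqref{eq:null} now reads $\zeta_1(-\jw)\bar g_j(\jw)=0$. So $g=0$ a.e., and $v=0$ by A2. Lastly, $\sigma^2(F_{0,w})=w^2\zeta(0)^\top\bar C(0)\zeta(0)$ and $\zeta_1(0)\ne0$, so $w=0$.
\end{proof}

\begin{rem}[The whole network]
If the criterion holds at every node, the estimators of all nodes are jointly asymptotically normal. The proof of (a) applies unchanged, because sums of admissible families are admissible.
\end{rem}

\begin{rem}[Nondegeneracy]
Part (c) involves only the fitted effect of node $1$ on itself. It covers every correctly specified model, since $\Gamma_{11}<1$. It also covers the numerical examples of \cite{RN}, where $\phi_*$ is reported to be positive with mass below $1$. Section \ref{sec:counter} shows that the hypothesis cannot simply be dropped.
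\end{rem}

\subsection{Main Result III: Centring at the Pseudo-True Parameter}

The difference $\theta_T^\circ-\theta_*$ is deterministic and comes from the unobserved events before time $0$. Under misspecification we evaluate it using the following condition.

\medskip
\noindent\textbf{A3. No distant spikes.} Either (a) $|q(t)|=O(t^{-1/2})$ as $t\to\infty$, or (b) $\Phi$ and $q$ are bounded and $\int_t^\infty|q|=o(t^{-1/2})$.
\medskip

Alternative (a) concerns only the basis, which the user chooses. It holds whenever $|q|$ is eventually nonincreasing, however heavy its tail. Alternative (b) contains the hypotheses of \cite{RN}.

Write $\phi_0=\Phi^\top e_1$. The model is \emph{correctly specified} if $\phi_0=q^\top\alpha_0$ a.e.\ for some $\alpha_0$, and we then put $\theta_0=[\alpha_0^\top,c_{0,1}]^\top$. Let
\[
S_*(t)=\alpha_*^\top S(t)=\int_t^\infty\Lambda^\top\phi_*(u)\,du .
\]

\begin{lem}[Truncation bias]\label{lem:bias}
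Assume A1 and A2.
\begin{enumerate}
\item[(a)] If $m_1<\infty$, there is a bounded function $\epsilon$ such that
\begin{equation}\label{eq:bias}
s_T^\circ-R_T^\circ\alpha_*=\av\epsilon-V_T\alpha_*,\qquad
c_T^\circ-c_*=\av{S_*}-\mu_T^\top(\alpha_T^\circ-\alpha_*).
\end{equation}
Under A3, $\epsilon(t)=o(t^{-1/2})$.
\item[(b)] If $\Phi\in L^2$, then $m_1<\infty$, and $m_2<\infty$ is equivalent to $\sum_j\int|q_j|^2\Phi_{1j}<\infty$.
\item[(c)] If $\Phi\in L^2$ and the model is correctly specified, then $\theta_*=\theta_0$. Moreover, $\theta_T^\circ-\theta_0=o(T^{-1/2})$ if and only if $\int_t^\infty|\phi_0|=o(t^{-1/2})$.
\end{enumerate}
\end{lem}

The terms $V_T$ and $\av S$ depend on the process only through $\Lambda$, so they can be estimated. Let $\hat S$ and $\hat V_T$ be $S$ and $V_T$ with $\hat\Lambda$ in place of $\Lambda$. Define a corrected estimator $\check\theta$ by
\[
\check\alpha=(R_T-\hat V_T)^{-1}s_T,\qquad\check c=\hat\Lambda_1-(\hat\chi_T+\av{\hat S})^\top\check\alpha .
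\]

\begin{thm}[CLT at the pseudo-true parameter]\label{thm:centre}
Assume A1--A3 and $m_2<\infty$.
\begin{enumerate}
\item[(a)] $\sqrt T(\hat\theta-\theta_*)\Rightarrow\cN(0,\Sigma)$ if and only if
\begin{equation}\label{eq:tail}
|V_T\alpha_*|+|\av{S_*}|=o(T^{-1/2}).
\end{equation}
Condition \eqref{eq:tail} follows from $S_*(t)=o(t^{-1/2})$. The two are equivalent if $\Lambda^\top\phi_*(t)$ does not change sign for large $t$.
\item[(b)] $\sqrt T(\check\theta-\theta_*)\Rightarrow\cN(0,\Sigma)$, whether or not \eqref{eq:tail} holds.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Theorem \ref{thm:clt}(a), $\sqrt T(\hat\theta-\theta_*)$ has a centred Gaussian limit exactly when the deterministic shift $\sqrt T(\theta_T^\circ-\theta_*)$ tends to $0$. The left side of the first identity in \eqref{eq:bias} is $R_T^\circ(\alpha_T^\circ-\alpha_*)$. Since $R_T^\circ\to R_*>0$ and $\av\epsilon=o(T^{-1/2})$, the shift tends to $0$ exactly when \eqref{eq:tail} holds.

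Next, $V_T\alpha_*=\av{(S-\av S)S_*}$ and $S$ is bounded, so
\begin{equation}\label{eq:V}
|V_T\alpha_*|+|\av{S_*}|\lesssim\av{|S_*|}.
\end{equation}
Thus $S_*(t)=o(t^{-1/2})$ implies \eqref{eq:tail}. Under the sign condition, $S_*$ eventually has one sign and nonincreasing modulus. Then \eqref{eq:tail} gives $T|S_*(2T)|\le|\int_T^{2T}S_*|=o(\sqrt T)$.

(b) We have $\hat\Lambda-\Lambda=O_p(T^{-1/2})$ and $\int_t^\infty q\to0$. Hence $\av{\hat S-S}$ and $\hat V_T-V_T$ are $o_p(T^{-1/2})$. So \eqref{eq:three} remains true when $R_T,R_T^\circ,\hat\chi_T,\mu_T$ are replaced by
\[
R_T-\hat V_T,\qquad R_T^\circ-V_T,\qquad\hat\chi_T+\av{\hat S},\qquad\mu .
\]
The derivation of \eqref{eq:exp} and the proof of Theorem \ref{thm:clt}(a) then give the limit $\cN(0,\Sigma)$ for $\check\theta$. The new centre has weights $\alpha'_T=(R_T^\circ-V_T)^{-1}s_T^\circ$ and background rate $\Lambda_1-\mu^\top\alpha_T'$. By \eqref{eq:bias}, $\alpha_T'-\alpha_*=(R_T^\circ-V_T)^{-1}\av\epsilon=o(T^{-1/2})$.
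\end{proof}

Under the hypotheses of \cite{RN}, $\Phi$ and $q$ are bounded and $\int_t^\infty|q|=o(1/t)$. Theorem \ref{thm:centre}(a) therefore contains both CLTs of that paper, with the covariance expressed through clusters.

Now let $q$ be any bounded basis with exponential decay, such as an exponential, Erlang or orthonormal Laguerre basis. Then $m_2<\infty$, A3(a) and \eqref{eq:tail} hold automatically. \emph{For these bases, $\sqrt T(\hat\theta-\theta_*)\Rightarrow\cN(0,\Sigma)$ for every network satisfying A1.}

\begin{cor}[Correct specification]\label{cor:correct}
Assume A1, A2, $\Phi\in L^2$ and correct specification. Then $\hat\theta\to\theta_0$ almost surely. Moreover, $\sqrt T(\hat\theta-\theta_0)$ has a centred Gaussian limit if and only if
\[
\sum_j\int_0^\infty|q_j|^2\Phi_{1j}<\infty\qquad\text{and}\qquad\sqrt t\int_t^\infty|\phi_0|\to0 .
\]
\end{cor}

\begin{proof}
Combine Theorem \ref{thm:conv} and Theorem \ref{thm:clt}(a,b) with Lemma \ref{lem:bias}(b,c).
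\end{proof}

The hypothesis $\Phi\in L^2$ is automatic if all nodes are correctly specified, and in particular if $d=1$.

\subsection{Main Result IV: Limit Laws at Slower Rates}

\begin{thm}[Reduction to a compound Poisson vector]\label{thm:stable}
Assume A1, A2 and $\Phi\in L^2$. The model may be misspecified. Let $a_T/\sqrt T\to\infty$, and put
\[
\kappa_T(v)=\sum_j\Lambda_j\int_0^T(T-u)\,\cE\big(v^\top q_j(u)/a_T\big)\,\Phi_{1j}(u)\,du,\qquad v\in\R^P .
\]
Then $(T/a_T)(\hat\theta-\theta_T^\circ)$ converges in law if and only if $e^{\kappa_T}$ converges pointwise to the characteristic function of a random vector $Z$. In that case the limit is $M[Z^\top,0]^\top$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:bias}(b), $m_1<\infty$. Put $Z_T=T(B_T-s_T^\circ)/a_T$. Lemma \ref{lem:exp} gives
\[
(T/a_T)(\hat\theta-\theta_T^\circ)=M_T\big([Z_T^\top,0]^\top+o_p(1)\big).
\]
Since $M_T\to M$ and $M$ is invertible, it suffices to show that $\E e^{\jmath v^\top Z_T}-e^{\kappa_T(v)}\to0$ for each $v$.

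Take $H_T$ from \eqref{eq:H1}. Write $H_T^{(1)}=Y_T+Y_T'$, where $Y_T$ collects the pairs in which $y$ is the parent of $x$. By causality, the nonzero terms of $Y_T'$ come from pairs at tree distance at least $2$.

Given the tree and the node of each vertex, the delays along the edges are independent, with densities $\Phi_{ij}/\Gamma_{ij}\in L^2$. A convolution of two $L^2$ densities is bounded. So for pairs at distance at least $2$, the conditional density of $t_x-t_y$ is bounded by a fixed constant. The Cauchy--Schwarz inequality then gives
\[
\|Y_T'\|_2^2\lesssim T\|g\|_2^2\int|\gamma|^4d\Pi .
\]
Together with \eqref{eq:B}, this shows that $v^\top Z_T=I_1(Y_T/a_T)+o_p(1)$.

By (F1), $\E e^{\jmath I_1(Y_T/a_T)}=\exp\int\cE(Y_T/a_T)d\rho$. The identity $\cE(x+y)-\cE(x)-\cE(y)=(e^{\jmath x}-1)(e^{\jmath y}-1)$ and induction give
\[
\Big|\cE\Big(\sum_rx_r\Big)-\sum_r\cE(x_r)\Big|\le\sum_{r<r'}|x_rx_{r'}| .
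\]
Apply this to the edge terms $x_r$ of $Y_T/a_T$ and integrate against $\rho$. By Lemma \ref{lem:known}(c), $\int\sum_r\cE(x_r)d\rho=\kappa_T(v)$. Distinct edges have conditionally independent delays, and $\int|g_j|\Phi_{1j}<\infty$. So the right side integrates to at most a constant times $Ta_T^{-2}\int|\gamma|^2d\Pi$, which tends to $0$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Power Singularities}

\begin{cor}[Transition at $\beta=1/3$]\label{cor:power}
Let $d=P=1$ and assume A1 with $\Phi=\alpha_0q$, where $\alpha_0>0$. Suppose that $q(t)\sim t^{-\beta}$ as $t\downarrow0$, with $0\le\beta<1/2$. Suppose also that $q$ is bounded on $[\delta,\infty)$ for every $\delta>0$, and that $\int_t^\infty q=o(t^{-1/2})$.
\begin{enumerate}
\item[(a)] If $\beta<1/3$, then $\sqrt T(\hat\theta-\theta_0)\Rightarrow\cN(0,\Sigma)$.
\item[(b)] If $\beta=1/3$, then $\sqrt{T/\log T}\,(\hat\alpha-\alpha_0)\Rightarrow\cN\big(0,\,3\Lambda\alpha_0/(2R_*^2)\big)$.
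\item[(c)] If $\beta>1/3$, then $T^{(1-2\beta)/(1-\beta)}(\hat\alpha-\alpha_0)\Rightarrow Z/R_*$. Here $Z$ is stable of index $(1-\beta)/\beta\in(1,2)$, with
\[
\log\E e^{\jmath vZ}=\frac{\Lambda\alpha_0}{\beta}\int_0^\infty\cE(vy)\,y^{-1/\beta}dy .
\]
\end{enumerate}
\end{cor}

\begin{proof}
A2 holds because $\beta<1/2$, and Lemma \ref{lem:bias}(c) gives $\theta_T^\circ-\theta_0=o(T^{-1/2})$. If $\beta<1/3$, then $\int q^3<\infty$, so (a) follows from Lemma \ref{lem:bias}(b) and Theorem \ref{thm:clt}(a). For the other parts we use Theorem \ref{thm:stable}. The range $u>1$ contributes $O(T/a_T^2)=o(1)$ to $\kappa_T$, and $q(u)\lesssim u^{-\beta}$ on $(0,1]$.

(b) Take $a_T=\sqrt{T\log T}$. The range $u<T^{-3/2}$ contributes at most a constant times $(T/a_T)\int_0^{T^{-3/2}}u^{-2/3}du$, which tends to $0$. On $[T^{-3/2},1]$ we have $q/a_T\to0$ uniformly. Hence
\[
\kappa_T(v)=-(1+o(1))\frac{v^2\Lambda\alpha_0}{2\log T}\int_{T^{-3/2}}^1q^3+o(1)\ \longrightarrow\ -\frac34\Lambda\alpha_0v^2 .
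\]

(c) Take $a_T=T^{\beta/(1-\beta)}$ and substitute $u=T^{-1/(1-\beta)}w$. Then $Tq(u)du=(q(u)/a_T)dw$ and $q(u)/a_T\to w^{-\beta}$. The integrand is bounded by a constant times $\min(w^{-2\beta},w^{-3\beta})$, which is integrable. So $\kappa_T(v)\to\Lambda\alpha_0\int_0^\infty\cE(vw^{-\beta})w^{-\beta}dw$. Setting $y=w^{-\beta}$ gives the stated exponent.
\end{proof}

The fractional Hawkes process \cite{Chen21} has a Mittag-Leffler kernel of index $a\in(0,1)$. This kernel is decreasing, is asymptotic to a multiple of $t^{a-1}$ at the origin, and has tail mass of order $t^{-a}$. Suppose it is fitted with its own shape, which satisfies A2 when $a>1/2$. The estimator is then strongly consistent, but the root-$T$ CLT holds if and only if $a>2/3$. For $1/2<a<2/3$, the rate is $T^{2-1/a}$ and the limit is stable of index $a/(1-a)$. If the same process is fitted with a Laguerre basis, the CLT at $\theta_*$ holds for all $a\in(0,1)$.

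\subsection{Two Counterexamples}\label{sec:counter}

\emph{In general, $K$ cannot be replaced by $\Phi$ in the criterion.} Take $d=P=1$, $\Phi(t)=\frac18(t-1)^{-3/4}\one_{(1,2)}(t)$ and $q(t)=t^{-1/4}\one_{(0,1]}(t)$. Then $\int q^2\Phi=0$. However, two children of one parent are often very close in time. For small $u>0$, \eqref{eq:K} gives
\[
K(u)\ge\Lambda\int\Phi(u+s)\Phi(s)ds\gtrsim u^{-1/2}.
\]
So $m_2=\infty$, and the root-$T$ rate fails.

\emph{The covariance can be singular, even under the hypotheses of \cite{RN}.} Take $d=P=1$, $\Phi(t)=\frac12e^{-t}$ for $t>0$, and $q=\Phi+(b/L)\one_{(0,L]}$ with $b\in[0,1]$. Rescaling $q$ to unit mass does not change $\phi_*$. Since $K\in L^1\cap L^2$, both $R_*$ and $s_*$ are continuous in $q\in L^2$. At $b=0$ we have $\int\phi_*=1/2$. At $b=1$ we have $q\to\Phi$ in $L^2$ as $L\to\infty$, so $\alpha_*\to1$ and $\int\phi_*\to3/2$. For large $L$, some $b$ therefore gives $\int\phi_*=1$. Then $F_{0,1}=0$, and $\Sigma$ is singular.

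\section{Conclusions and Future Work}\label{sec:con}

For any stationary subcritical Hawkes network, the two integrals in \eqref{eq:m} decide the behaviour of LS with a prescribed basis. The first decides convergence and the second decides root-$T$ normality. Slow decay of the basis adds a deterministic shift, which can be removed in closed form under A3. Singularities can change both the rate and the limit law.

Some cases remain open. The necessity proofs use a lower bound on the basis. The description of non-Gaussian limits assumes $\Phi\in L^2$, and Section \ref{sec:counter} shows that pairs other than parent and child matter without it. Critical networks, where the clusters have infinite mean size, would require a different argument.

\appendix

\section{Proofs for Section \ref{sec:mod}}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
The lower bound follows from $F[\gamma]^2\ge\sum_{x\ne y}F(x,y)^2$ and \eqref{eq:pairs}. We prove the upper bound in three stages.

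\emph{Stage 1: a weighted Cauchy--Schwarz inequality.} For $x\ne y$ in $\gamma$, let $n(x,y)$ be the number of ordered pairs of vertices whose tree distance is at least that of $(x,y)$. List the ordered pairs by nonincreasing distance. The $r$th pair has $n\ge r$, so $\sum_{x\ne y}n(x,y)^{-2}\le\sum_rr^{-2}<2$. Therefore
\begin{equation}\label{eq:cs}
F[\gamma]^2\le2\sum_{x\ne y}F(x,y)^2\,n(x,y)^2 .
\end{equation}

\emph{Stage 2: the tree seen from a pair.} Consider the finite measure $\Pi(d\gamma)\sum_{x\ne y}\delta_{(x,y)}$ on trees with two marked vertices. Call the union of the two ancestral lines the skeleton. Apply the multivariate Mecke equation \cite[Theorem 4.4]{LP} to the offspring processes, one generation at a time. It shows that a skeleton has weight
\[
c_{0,i_{\rm root}}\prod_{\text{edges}}\Phi_{i_{\rm child}i_{\rm parent}}(u_{\rm edge})\,du_{\rm edge},
\]
where $u_{\rm edge}$ is the delay along the edge. Given the skeleton, the rest of the tree is obtained by making each skeleton vertex the root of an independent ordinary cluster.

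The skeleton consists of the path $x=x_0,\dots,x_l=y$ and a stem joining the root to the oldest vertex of that path. Condition on the path, including its nodes and delays. This determines $F(x,y)$. If the oldest vertex is at node $j$, the stems with $p$ edges have total weight $(\Gamma^pc_0)_j$. So the stem has $p$ edges with conditional probability $(\Gamma^pc_0)_j/\Lambda_j$, which decays geometrically in $p$.

Delete the $l$ edges of the path, and let $Z_r$ be the size of the component containing $x_r$. The component of the oldest vertex is a union of $p+1$ ordinary clusters. Each of the other components is one ordinary cluster. By Lemma \ref{lem:known}(b), $\E[Z_r^{10}\mid\text{path}]$ is bounded, uniformly in $r$ and in the path, by a constant depending only on $\Gamma$ and $c_0$.

\emph{Stage 3: few pairs are as distant as the marked pair.} Two vertices in components $r\le r'$ are at distance at most $(Z_r-1)+(r'-r)+(Z_{r'}-1)$. If this distance is at least $l$, then $Z_r+Z_{r'}\ge2+r+(l-r')$. Hence
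\[
n(x,y)\le2\sum_{0\le r\le r'\le l}Z_rZ_{r'}\one_{Z_r+Z_{r'}\ge2+r+l-r'}
\le2\sum_{0\le r\le r'\le l}\frac{(Z_r+Z_{r'})^5}{(2+r+l-r')^3}.
\]
The series $\sum_{r,r''\ge0}(2+r+r'')^{-3}$ converges. By Minkowski's inequality and Stage 2, $\E[n(x,y)^2\mid\text{path}]$ is therefore bounded uniformly in the path, and in particular in its length. Integrating \eqref{eq:cs} and using \eqref{eq:pairs} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
Symmetrization changes neither $Q(H_T)$ nor $F[\gamma]$. So we assume that $H_T$, $F$ and $F^\sharp$ are symmetric in $(x,y)$. Condition (ii) supplies the integrability needed for \eqref{eq:chaos}.

\emph{Stage 1: moving the window from the events to the roots.} Put
\[
f_T(s,\gamma)=F[\gamma]\one_{(0,T]}(s),\qquad h_T(s,\gamma,s',\gamma')=F^{(2)}(s,\gamma,s',\gamma')\one_{(0,T]}(s),
\]
and define $\varepsilon_T\ge0$ by
\[
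\varepsilon_T(x,y)^2=\int_\R\big|H_T(x+\tau T,y+\tau T)-F(x,y)\one_{(0,1]}(\tau)\big|^2d\tau .
\]
The first term inside the modulus is bounded by $F^\sharp(x,y)$ and vanishes unless $\tau+t_x/T\in(0,1]$. Hence $\varepsilon_T\le2F^\sharp$. By (i) and bounded convergence, $\varepsilon_T\to0$ pointwise. Substituting $s=\tau T$ and $s'=s+r$, and applying Minkowski's inequality in $\tau$, we get
\begin{align*}
T^{-1}\|H_T^{(1)}-f_T\|_2^2&\le\int\Big(\sum_{x,y\in\gamma}\varepsilon_T(x,y)\Big)^2\Pi(d\gamma),\\
T^{-1}\|H_T^{(2)}-h_T\|_2^2&\le\iiint\Big(\sum_{x\in\gamma,\,y\in\gamma'}\varepsilon_T(x,y+r)\Big)^2dr\,\Pi(d\gamma)\Pi(d\gamma').
\end{align*}
With $F^\sharp$ in place of $\varepsilon_T$, the first integral is finite by (ii). The second is then at most $(\int|\gamma|^2d\Pi)^2\max_{i,j}\|F^\sharp_{ij}\|_2^2$. So both right sides tend to $0$ by dominated convergence. By (F1) and \eqref{eq:chaos},
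\[
Q(H_T)-\E Q(H_T)=I_1(f_T)+I_2(h_T)+o_p(\sqrt T).
\]
Rounding $T$ down changes $I_1(f_T)+I_2(h_T)$ by $O(1)$ in $L^2$. We may therefore take $T$ to be an integer.

\emph{Stage 2: finite dependence.} For an integer $L$, put $h_T^L=h_T\one_{|s-s'|\le L}$. Split $(0,T]$ into unit intervals according to the value of $s$. This writes $I_1(f_T)+I_2(h_T^L)$ as a sum of $T$ terms of a centred, square-integrable, strictly stationary sequence. The $n$th term depends only on the points of $\eta$ with roots in $(n-1-L,n+L]$, so the sequence is $2L$-dependent.

The symmetrization of $h_T^L$ differs from $h_T^L$ only where $s$ is within distance $L$ of $0$ or $T$. By (F1), the variance of the sum is therefore $T(\|f_1\|_2^2+2\|h_1^L\|_2^2)+O(1)$. By (F2), the sum divided by $\sqrt T$ converges to $\cN(0,\|f_1\|_2^2+2\|h_1^L\|_2^2)$. Also
\[
T^{-1}\E I_2(h_T-h_T^L)^2\le2\|h_1-h_1^L\|_2^2 ,
\]
which does not depend on $T$ and tends to $0$ as $L\to\infty$. The CLT follows, with variance $\|f_1\|_2^2+2\|h_1\|_2^2$.

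\emph{Stage 3: the variance.} Clearly $\|f_1\|_2^2=\int F[\gamma]^2d\Pi$. Let $\bar\gamma(\omega)\in\mathbb C^d$ have $i$th entry $\sum_{x\in\gamma,\,i_x=i}e^{-\jw t_x}$. By Lemma \ref{lem:known}(a,c), $\int\bar\gamma\bar\gamma^{\mathsf H}d\Pi=\bar C$. The Fourier transform of $r\mapsto\sum_{x\in\gamma,y\in\gamma'}F(x+r,y)$ is $\bar\gamma^{\mathsf H}\bar F\bar\gamma'$, and $\bar F(\jw)$ is Hermitian. Parseval's theorem gives $\|h_1\|_2^2=\frac1{2\pi}\int\tr\{(\bar F\bar C)^2\}d\omega$, which proves \eqref{eq:sigma}.
\end{proof}

\section{Proofs for Section \ref{sec:conv}}

\begin{proof}[Proof of Lemma \ref{lem:erg}]
(a) Let $\chi(t)=\int_{(-\infty,t)}q(t-u)dN_u$. For $L\ge0$, define the stationary process
\[
\Delta_L(t)=\sum_{y:\ t-t_y\ge L}|q_{i_y}(t-t_y)|,
\]
where $y$ runs over all events. Then $|\chi-\tilde\chi|\le\Delta_L$ on $[L,\infty)$, and $|\chi-\tilde\chi|\le\Delta_0$ on $[0,\infty)$. By \eqref{eq:var} and A2, $\E\Delta_L(0)^2$ is finite and tends to $0$ as $L\to\infty$. Birkhoff's theorem gives, almost surely and for every integer $L$,
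\[
\limsup_{T\to\infty}\av{|\chi-\tilde\chi|^2}\le\E\Delta_L(0)^2 .
\]
So the left side is $0$. The stationary process $\chi$ has mean $\mu$ and covariance $R_*$. Birkhoff's theorem for $N$, $\chi$ and $\chi\chi^\top$, with the Cauchy--Schwarz inequality, now gives (a).

(b) Define $\chi$, $\tilde\chi$ and $\Delta_L$ with $g^\top$ in place of $q$. Pairs consisting of an event at node $j$ and an event at node $1$ a time $u>0$ later have density $\Lambda_1\Lambda_j+K_{1j}(u)$. Hence
\[
\E\int_0^1\Delta_L\,dN^1=\sum_j\int_L^\infty|g_j|(\Lambda_1\Lambda_j+K_{1j}),
\]
which is finite and tends to $0$ as $L\to\infty$. As in (a), Birkhoff's theorem gives $T^{-1}\int_0^T|\chi-\tilde\chi|dN^1\to0$. It also gives $T^{-1}\int_0^T\chi\,dN^1\to\int g^\top(\Lambda_1\Lambda+k)$.
\end{proof}

\section{Proofs for Section \ref{sec:clt}}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
We have $T\av z=\int_{(0,T]}\big(\bar q(0)-\int_{T-u}^\infty q\big)\nu(du)$, and $\int_0^T|\int_r^\infty q|^2dr=o(T)$. By \eqref{eq:var},
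\[
\av z=\bar q(0)(\hat\Lambda-\Lambda)+o_p(T^{-1/2}),\qquad\hat\Lambda-\Lambda=O_p(T^{-1/2}).
\]
Since $\hat\chi_T=\mu_T+\av z$, this is the third relation in \eqref{eq:three}.

Put $y=(S-\av S)\one_{(0,T]}$, so that $\|y\|_2^2=o(T)$. On $(0,T]$ we have $\tilde\chi-\hat\chi_T=z-\av z-y$, and this function integrates to zero. Hence
\begin{align*}
s_T&=B_T-\av z(\hat\Lambda_1-\Lambda_1)-T^{-1}\textstyle\int y\,d\nu^1,\\
R_T&=A_T+V_T-\av z\av z^\top-\av{zy^\top+yz^\top}.
\end{align*}
The terms containing $\av z$ are $O_p(1/T)$. By \eqref{eq:var}, $\int y\,d\nu^1=o_p(\sqrt T)$. Each entry of $T\av{zy^\top}$ is the integral against $\nu$ of a function bounded by $u\mapsto\int|q(t-u)||y(t)|dt$. By Young's inequality, the $L^2$ norm of this function is at most $\|q\|_1\|y\|_2=o(\sqrt T)$. So these entries are also $o_p(\sqrt T)$, and \eqref{eq:three} is proved.

Lemma \ref{lem:quad} applied to \eqref{eq:H2} gives $A_T-\E A_T=O_p(T^{-1/2})$. Finally, when $R_T$ is invertible,
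\begin{align*}
\hat\alpha-\alpha_T^\circ&=R_T^{-1}\big[s_T-s_T^\circ-(R_T-R_T^\circ)\alpha_T^\circ\big],\\
\hat c-c_T^\circ&=\hat\Lambda_1-\Lambda_1-(\hat\chi_T-\mu_T)^\top\alpha_T^\circ-\hat\chi_T^\top(\hat\alpha-\alpha_T^\circ).
\end{align*}
Insert \eqref{eq:three} and use $\alpha_T^\circ\to\alpha_*$. This gives \eqref{eq:exp}, where $M_T$ is $M$ with $R_T$ and $\hat\chi_T$ in place of $R_*$ and $\mu$. Lemma \ref{lem:erg}(a) gives $M_T\to M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
(a) Define
\begin{align*}
\epsilon(t)&=\int_0^tqk-\E[z(t)z(t)^\top]\alpha_*\\
&=\int_0^tq(u)\Big[k(u)-D\phi_*(u)-\int_0^tK(v-u)\phi_*(v)dv\Big]du .
\end{align*}
Then \eqref{eq:bias} follows from the definitions. The integrals converge absolutely over $(0,\infty)$, so $\epsilon$ is bounded, and $\epsilon(\infty)=s_*-R_*\alpha_*=0$. Subtracting this limit leaves only the regions where $u>t$ or $v>t$. Since $|K(-u)|=|K(u)|$ and $|\phi_*|\lesssim|q|$,
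\[
|\epsilon(t)|\lesssim\int_t^\infty|q|\,w,\qquad w=|K|+|q|+|K|\star|q|\in L^1 .
\]
Under A3(a), the right side is $\lesssim t^{-1/2}\int_t^\infty w=o(t^{-1/2})$. Under A3(b), $\Psi=\Phi+\Psi\star\Phi$ is bounded. Then $K$ and $w$ are bounded, and the right side is $\lesssim\int_t^\infty|q|=o(t^{-1/2})$.

(b) By Young's inequality, $\Psi=\Phi+\Psi\star\Phi\in L^2$. By the Cauchy--Schwarz inequality, $\Psi\star\Phi$ and the last term of \eqref{eq:K} are then bounded. So $K-\Phi D$ is bounded and integrable on $(0,\infty)$, and $K\in L^2$. Both claims follow because $q\in L^2$.

(c) Transposing Lemma \ref{lem:known}(e) gives $k(u)=D\phi_0(u)+\int_0^\infty K(v-u)\phi_0(v)dv$ for a.e.\ $u>0$. Hence $s_*=R_*\alpha_0$, so $\alpha_*=\alpha_0$ and $c_*=\Lambda_1-(\Gamma\Lambda)_1=c_{0,1}$. The same identity gives
\[
|\epsilon(t)|=\Big|\int_0^t\!\!\int_t^\infty q(u)K(v-u)\phi_0(v)\,dv\,du\Big|\le\|q\|_2\|K\|_2\int_t^\infty|\phi_0| .
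\]
Now $S_*(t)=\int_t^\infty\Lambda^\top\phi_0$ is nonnegative, nonincreasing and comparable to $\int_t^\infty|\phi_0|$. By \eqref{eq:bias} and the bound \eqref{eq:V}, which uses only the boundedness of $S$, we get $|\theta_T^\circ-\theta_0|\lesssim\av{S_*}$. This proves sufficiency. Conversely, the second identity in \eqref{eq:bias} gives $S_*(T)\le\av{S_*}\lesssim|\theta_T^\circ-\theta_0|$, which proves necessity.
\end{proof}

\end{document}
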